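# A Square-Root Law for Representation in Crowdsourced Curation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sites that fill a front page by popular vote serve readers with different tastes. Askalidis and Stoddard asked whether such a page reflects those tastes or only the majority's. We determine how well any mechanism can do when users are drawn independently from an unknown population and each votes sincerely on at most $t$ articles chosen by the site.

For every $t$ we find, to within one article, how much of a $k$-article page can be guaranteed to a like-minded group of a given size. When articles far outnumber slots, a group forming a fraction $1/(t+1)^2$ of the users can be left with nothing, however many users vote. A group larger by a constant factor can be given its proportional share. We also show that $\Theta(\sqrt k)$ votes per user are necessary for justified representation and sufficient for the much stronger property EJR+, where earlier algorithms use about $k$. If the number of articles is at least $2k$ and polynomial in $k$, then polynomially many users suffice exactly when $t=\Omega(k/\log k)$.

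## 1. INTRODUCTION

A link aggregator shows one front page to an audience that disagrees about what is worth reading. If a third of that audience shares an interest, one would like about a third of the page to serve it. The site does not know who the groups are, the groups overlap, and no visitor reads more than a few articles.

Askalidis and Stoddard [1] analyzed the mechanisms that such sites commonly use, which sort articles by a score of upvotes and downvotes. They closed by asking whether the resulting page represents the different types of users. For their mechanisms the outlook is poor. They show that an article liked by at most half of the users eventually leaves the page, and this calculation involves only the article's own votes. So if two blocs have disjoint tastes and articles are plentiful, a bloc of 51% takes every slot.

This leaves the larger question of whether *any* mechanism can turn the crowd's votes into a representative page. Vote totals cannot tell whether two articles please the same people. A site learns this only from users who vote on both, so the relevant resource is the number $t$ of articles that one user votes on. We determine what each value of $t$ makes possible.

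**Our Contributions** We allow arbitrary preferences. We assume that users are independent and sincere, that the site chooses what they vote on, and that it knows which votes came from the same visit. Consider a group whose members all like some article that is missing from the page. Our results are stated in terms of an explicit curve $\Gamma_t$.

1. *The optimal guarantee.* For each $y\in[0,1]$, a vote-splitting mechanism ensures with high probability that every such group with a population share slightly above $\Gamma_t(y)$ likes more than $yk-1$ articles of the page on average (Theorem 1). No mechanism can ensure more than $yk$ to groups of share $\Gamma_t(y)$ (Theorem 3).

2. *All group sizes at once.* With one more vote per user, a single mechanism gives these guarantees simultaneously. In particular, $t\ge\frac\pi2\sqrt{k+2}$ votes suffice for a proportional page (Theorem 2). If $t\le\sqrt k-1$, a group of share $1/k$ cannot be guaranteed even one article.

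3. *The size of the crowd.* For $\frac\pi2\sqrt{k+2}\le t\le k$ and at least $2k$ articles, a proportional page takes $2^{\Theta(k/t)}$ users, up to polynomial factors (Theorems 2 and 4).

The curve acts as an electoral threshold created by limited attention. On a long page its two breakpoints are as follows.

| Votes per user | 1 | 2 | 3 | 4 | 10 | large $t$ |
|---|---|---|---|---|---|---|
| Share needed to be guaranteed anything | 1/2 | 1/9 | 7.3% | 4% | 0.83% | $\sim 1/t^2$ |
| Share needed for a proportional part | 1 | 1/4 | 17.2% | 9.5% | 2.0% | $\sim \pi^2/(4t^2)$ |

## 2. RELATED WORK

Three bodies of work are relevant. The first studies the dynamics of ranking by popularity [1], [8], and the learning of diverse rankings from clicks [12]. It does not give guarantees to each group of users.

The second is approval-based committee voting. Aziz et al. [2] introduced justified representation (JR) and extended justified representation (EJR), and proved that Thiele's Proportional Approval Voting (PAV) satisfies both. Local search on the PAV objective is enough, and also guarantees high average satisfaction [3]. Brill and Peters [4] introduced the stronger property EJR+.

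The closest work to ours is by Halpern, Kehne, Procaccia, Tucker-Foltz and Wüthrich [10], and our model is essentially their noisy query model. They achieve EJR by estimating the steps of PAV local search, using $t>k$ votes per user. They also prove lower bounds for non-adaptive algorithms. We know of no earlier guarantee of JR for arbitrary preferences with $t=o(k)$, or of a matching impossibility for adaptive algorithms. Grossi [9] discusses the broader problem of representation from partially elicited opinions.

The third supplies our tools. Linial and Nisan [11] used Chebyshev polynomials to show that the size of a union of $k$ sets can be approximated from intersections of about $\sqrt k$ of them. This is the origin of the square root here. Our lower bound on the number of users follows the moment-matching method of Wu and Yang [14]. Lemma 2 rests on the known spectrum of the Bernstein–Durrmeyer operator [6], and a similar bound appears in [13]. Related sampling questions for ranked preferences are studied in [5] and [7].

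Approximating the PAV objective to constant accuracy by a polynomial would give only approximate proportionality. We obtain it exactly by combining one-sided tests with random eviction. This improves an objective that the mechanism never measures.

## 3. MODEL

The process has three steps.

1. A total of $n$ articles are submitted to a site whose front page has $k<n$ slots.
2. Users arrive one at a time, and each votes on at most $t$ articles.
3. After finitely many users, the site fixes its front page $W$, a set of $k$ articles.

**The Users** A user is a vector $x\in\{0,1\}^n$, where $x_a=1$ means that she likes article $a$. Users are drawn independently from an unknown distribution $\mu$, the *population*. This includes any model in which users have types and vote randomly given their type. We write $U=\sum_{a\in W}x_a$ for the number of front page articles that a user likes.

**User Attention** A *$t$-vote mechanism* chooses at most $t$ articles for each user and observes $x_a$ for those articles. Its choices may be random and may depend on all earlier votes, including those of the current user.

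**Performance Metrics** A *group* is a part of the population, formally a nonzero measure $\nu\le\mu$. Its *share* is its total mass, and its *satisfaction* is the average of $U$ over its members. A group is *overlooked* if all its members like some common article $c\notin W$.

**Definition 1.** A page is *proportional* if, for every $\ell\in\{1,\dots,k\}$, every overlooked group of share at least $\ell/k$ has satisfaction greater than $\ell-1$.

Some member of such a group then likes at least $\ell$ articles on the page. So a proportional page satisfies EJR+, and hence EJR. The case $\ell=1$ of the definition is JR.

**The Curve** Let $\alpha=\pi/(2t+2)$. Let $\kappa=1$ if $t$ is even and $\kappa=\cos^2\alpha$ if $t$ is odd. Define
$$P(v)=\sin^2\!\big((t+1)\arcsin\sqrt{\kappa v}\big),\qquad z_j=\frac{\sin^2(j\alpha)}{\kappa}\quad(0\le j\le t+1).$$
Then $P(v)=\frac12\big(1-T_{t+1}(1-2\kappa v)\big)$, where $T_{t+1}$ is the Chebyshev polynomial. So $P$ is a polynomial of degree $t+1$. It equals $0$ at $z_j$ for even $j$ and $1$ for odd $j$, and $z_1,\dots,z_t$ are local extrema. Also $z_{t+1}=1$ for even $t$, and $z_t=1$ for odd $t$. Counting roots gives three facts.

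- **(P1)** $P(0)=0$, $P(1)=1$, and $0\le P\le1$ on $[0,1]$.
- **(P2)** The roots of $1-P$ are the $z_j$ with $j$ odd, and they lie in $[z_1,1]$. Those with $j\le t$ are double, so the only possible simple root is $1$.
- **(P3)** The roots of the polynomial $P(v)/v$ are the $z_j$ with $j\ge2$ even.

The curve is
$$\Gamma_t(y)=\begin{cases}y/P(y)&0<y\le z_1,\\ y&z_1\le y\le1,\end{cases}\qquad \Gamma_t(0)=\frac1{P'(0)}=\frac1{\kappa(t+1)^2}.$$
The table in Section 1 lists $\Gamma_t(0)$ and $z_1$.

## 4. A VOTE-SPLITTING MECHANISM

Our mechanism keeps a tentative page and gives each outside article a trial. We first describe an idealized contest in which users read everything. We then show how much of it can be run with $t$ votes.

Put $m=k+1$, and fix a page $W$ and a *challenger* $c\notin W$. Let $v=(U+x_c)/m$ be the fraction of these $m$ articles that a user likes. A *splitting rule* is a function $Q:[0,1]\to[0,1]$ with $Q(0)=0$ and $Q(1)=1$. The user has $m$ units of credit. She divides a fraction $Q(v)$ equally among the articles she likes, and the rest equally among the others. Article $a\in W\cup\{c\}$ thus receives
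$$s_a=\frac{Q(v)}v\ \text{ if }x_a=1,\qquad s_a=\frac{1-Q(v)}{1-v}\ \text{ if }x_a=0.$$
The credits are nonnegative and sum to $m$. Both cases can be written as
$$s_a=1+(x_a-v)\,p(v),\qquad p(v)=\frac{Q(v)-v}{v(1-v)}.\tag{1}$$
When $v\in\{0,1\}$ we have $x_a=v$, so the value of $p$ there does not matter.

A challenger with above-average credit can replace a *random* incumbent and still improve the page in expectation. The next lemma extends the usual swap calculation for PAV [2].

**LEMMA 1.** *For every population and splitting rule there is a function $\Phi$ on pages such that $|\Phi|\le m(1+\ln k)$ and, for all $W$ and $c\notin W$,*
$$\frac1k\sum_{a\in W}\big[\Phi(W+c-a)-\Phi(W)\big]=\frac mk\big(E[s_c]-1\big).$$

PROOF. Let $\Phi(W)=E\sum_{i=1}^{U}p(i/m)$. The bound follows from $-1/(1-v)\le p(v)\le1/v$. Replacing $a$ by $c$ changes a user's sum by $(x_c-x_a)p(v)$, which equals $s_c-s_a$ by (1). Now sum over $a$ and use $\sum_{a\in W}s_a=m-s_c$. □

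The site cannot observe $U$. It can, however, draw $s$ articles from $W$ uniformly with replacement and count how many of the draws the user likes. An article drawn twice is shown only once. The count is binomial with parameters $s$ and $U/k$, and it yields unbiased estimates of polynomials in $U/k$. See Appendix A for the proof.

**LEMMA 2.** *Let $R$ be a polynomial of degree less than $d$, where $d\le s+1$, with $|R|\le1$ on $[0,1]$. There is a function $h$ on $\{0,\dots,s\}$ such that $E[h(\mathrm{Bin}(s,u))]=R(u)$ for all $u\in[0,1]$ and*
$$|h|\le\sqrt{s+1}\;2^{d^2/(s+1)}.$$

Call a function $g=A(U/k)+x_cB(U/k)$ a *test* if $A$ and $B$ are polynomials with $\deg A\le t$, $\deg B\le t-1$, and $|A|,|B|\le m$ on $[0,1]$. Two users give an unbiased estimate of $E[g]$. The first votes on $t$ draws from $W$, and the second votes on $c$ and on $t-1$ draws.

Let $C$ bound the absolute value of this estimate. By Lemma 2 we may always take $C=2m\sqrt{t+1}\,2^{t+1}$. If $A=0$ and $\deg B<d\le t$, we may take
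$$C=m\sqrt t\;2^{d^2/t}.\tag{2}$$

**The Mechanism** The inputs are tests $g_1,\dots,g_r$ and numbers $\epsilon\in(0,1]$, $\delta\in(0,1)$. Set
$$L_0=\Big\lceil\frac{16m(1+\ln k)}\epsilon\Big\rceil,\qquad L=L_0\Big\lceil\log_2\frac2\delta\Big\rceil,\qquad N=\Big\lceil\frac{32C^2}{\epsilon^2}\ln\frac{4rnL}\delta\Big\rceil.$$
Start from any page.

1. Give the articles outside the page a trial, one after another. A trial uses $N$ new pairs of users. The challenger's $i$th *score* is the average of the $N$ estimates of $E[g_i]$.
2. If some score exceeds $1+\epsilon/2$, promote the challenger in place of a uniformly random incumbent, and restart step 1.
3. Stop when every outside article has failed against the current page, or after $L$ promotions.

**LEMMA 3.** *Suppose there is one splitting rule whose credits satisfy $g_i\le s_c$ for all $i$ and all users. The mechanism uses at most $2nLN$ users. With probability at least $1-\delta$, its final page satisfies $E[g_i]<1+\epsilon$ for every $i$ and every $c\notin W$.*

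PROOF. There are at most $nL$ trials. Call a trial *accurate* if all its scores are within $\epsilon/4$ of their means. By Hoeffding's inequality, given the past, a trial is inaccurate with probability at most $2r\exp(-N\epsilon^2/(32C^2))\le\delta/(2nL)$. So all trials are accurate except with probability $\delta/2$.

Let $K$ be the number of promotions made before the first inaccurate trial, or in total if there is none. Let $W_j$ be the page after $\min(j,K)$ promotions. At each of these promotions, $E[s_c]\ge E[g_i]>1+\epsilon/4$ for some $i$. The event $K\ge j$ is decided before the $j$th eviction is drawn, so Lemma 1 gives
$$E[\Phi(W_j)-\Phi(W_{j-1})]\ge\tfrac\epsilon4\Pr(K\ge j).$$
Summing over $j\le L_0$ gives $\frac\epsilon4L_0\Pr(K\ge L_0)\le2m(1+\ln k)$, so $\Pr(K\ge L_0)\le\frac12$. The same argument applies conditionally after each block of $L_0$ promotions. Hence $\Pr(K\ge L)\le\delta/2$.

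Outside these two failure events, the mechanism stops because every challenger has failed an accurate trial. Then all the means are at most $1+3\epsilon/4$. □

It remains to choose the tests. We want a poorly served user to give as much credit as possible to a challenger she likes.

**LEMMA 4.** *For every $t\ge1$ and $y\in[0,1]$ there are a splitting rule $Q_{t,y}$, which is a polynomial of degree $t+1$, and a number $b>0$ such that*
$$\frac{Q_{t,y}(v)}v\ge\frac1{\Gamma_t(y)}-b\,(v-y)\qquad\text{for }0<v\le1.\tag{3}$$

PROOF. If $y\le z_1$, take $Q_{t,y}=P$. By (P3), on $[0,z_2]$ the polynomial $P(v)/v$ is a product of nonnegative, strictly decreasing affine functions. It is therefore convex there and lies above its tangent at $y$, which has negative slope. The tangent is at most $0$ from $z_2$ onward, while $P(v)/v\ge0$ on $(0,1]$. This proves (3).

If $y>z_1$, use (P2) to write $1-P(v)=\prod_i(1-v/r_i)$. Define $Q=Q_{t,y}$ by moving the small roots up to $y$:
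$$1-Q(v)=\prod_i\Big(1-\frac v{\max(r_i,y)}\Big).$$
Then $Q(0)=0$, and $Q(1)=1$ because some $r_i$ equals $1$. The factors pair into squares, apart from at most one factor $1-v$. So $Q\le1$ on $[0,1]$.

For $y\le v\le1$ no factor has grown in absolute value, so $1-Q\le1-P\le1$. For $v\le2y$ every factor has absolute value at most $1$, and two of them equal $1-v/y$. So $1-Q\le(1-v/y)^2\le1$ there. Thus $Q\ge0$ on $[0,1]$, and $Q$ is a splitting rule.

The inequality $1-Q\le(1-v/y)^2$ also holds for $2y<v\le1$, where its right side exceeds $1$. It rearranges to $Q(v)/v\ge1/y-(v-y)/y^2$, which is (3). □

### 4.1 Groups of a Given Size

If the splitting rule is a polynomial of degree $t+1$, the credit itself is a test.

**THEOREM 1.** *Let $t\ge1$, $y\in[0,1]$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. There is a $t$-vote mechanism such that, for every population, the following holds with probability at least $1-\delta$: every overlooked group of share at least $(1+\epsilon)\Gamma_t(y)$ has satisfaction greater than $y(k+1)-1$. The mechanism uses $n\,2^{O(t)}\,\mathrm{poly}(k,1/\epsilon,\log(n/\delta))$ users.*

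PROOF. Take $Q=Q_{t,y}$ and $g=s_c$. Since $Q(v)-v$ vanishes at $0$ and $1$, the function $p$ is a polynomial of degree $t-1$. By (1), $g$ is a polynomial $G(x_c,U)$ of total degree at most $t$. Put $A(u)=G(0,ku)$ and $B(u)=G(1,ku)-G(0,ku)$. These have the required degrees. Both $G(0,ku)$ and $G(1,ku)$ lie in $[0,m]$ for $u\in[0,1]$. So $g$ is a test, and Lemma 3 applies.

Suppose its conclusion holds. Consider an overlooked group with common article $c$, share $\gamma$ and satisfaction $\bar U$. We have $g\ge0$ for all users. For members of the group, $g=Q(v)/v$ with $v=(U+1)/m$. Averaging (3) over the group gives
$$1+\epsilon>E[g]\ge\gamma\Big(\frac1{\Gamma_t(y)}-b\Big(\frac{\bar U+1}m-y\Big)\Big).\tag{4}$$
If $\gamma\ge(1+\epsilon)\Gamma_t(y)$, this forces $(\bar U+1)/m>y$. □

For example, let $t=2$ and $y\le1/4$. The credit is $(3-4v)^2$ for a liked article and $(1-4v)^2$ for a disliked one. A user who likes the challenger and nothing on a long page gives it nearly nine times the average credit. This is why a ninth of the users can make themselves heard.

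### 4.2 All Groups at Once

Different values of $y$ can lead to different functions $\Phi$, so running the tests of Theorem 1 together need not make progress. We avoid this by placing all the tests below a single rule, the *equal split* $Q(v)=1$ for $v>0$. Its function $\Phi$ is $m$ times the PAV objective. Lemma 3 does not require the site to estimate this rule's credits.

**THEOREM 2.** *Let $t\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$.*

*(a) There is a $t$-vote mechanism such that, for every population, the following holds with probability at least $1-\delta$ for all $\ell\in\{1,\dots,k\}$ simultaneously: every overlooked group of share at least $(1+\epsilon)\Gamma_{t-1}\big(\frac\ell{k+1}\big)$ has satisfaction greater than $\ell-1$.*

*(b) If $t\ge\frac\pi2\sqrt{k+2}$, there is a $t$-vote mechanism that, for every population, finds a proportional page with probability at least $1-\delta$. It uses $n\,2^{O(k/t)}\,\mathrm{poly}(k,t,\log(n/\delta))$ users.*

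PROOF. Fix an integer $d$ with $2\le d\le t$. For $\ell=1,\dots,k$ let
$$g_\ell=x_c\,\frac{Q_{d-1,\ell/m}(w)}w,\qquad w=\frac{U+1}m.$$
This is a test with $A=0$ and $\deg B=d-1$. If $x_c=1$, then $g_\ell\le1/w$, which is the credit of $c$ under the equal split. If $x_c=0$, then $g_\ell=0\le s_c$. So Lemma 3 applies to all $k$ tests together.

Each $g_\ell$ is nonnegative, so (4) holds with $\Gamma_{d-1}$ in place of $\Gamma_t$ and with $y=\ell/m$. Hence every overlooked group of share at least $(1+\epsilon)\Gamma_{d-1}(\ell/m)$ has satisfaction greater than $\ell-1$. Taking $d=t$ proves (a).

For (b), take $d=\lceil\frac\pi2\sqrt{k+2}\rceil$ and $\epsilon=1/k$. Then $\sin^2(\pi/2d)\le1/(k+2)$, so the breakpoint of $\Gamma_{d-1}$ satisfies $z_1\le\tan^2(\pi/2d)\le1/m$. Therefore, for every $\ell\ge1$,
$$(1+\epsilon)\,\Gamma_{d-1}(\ell/m)=(1+1/k)\,\ell/m=\ell/k.$$
The number of users follows from (2), since $d^2=O(k)$. □

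### 4.3 Discussion

The mechanism keeps the outline of the process in [1]: a new article is exposed to votes and stays if its score is high enough. It departs from that process in two ways. The value of a vote depends on the same user's other votes, and the article that leaves is chosen at random. Random eviction is what allows one-sided tests. To evict the weakest incumbent we would need upper bounds on the incumbents' credits, but their total is known without any measurement once the challenger's credit is bounded from below.

## 5. PREFERENCE DISTRIBUTION

We now show that the curve cannot be improved. The idea is to build a population in which a minority's favorite article looks exactly like every other article.

For example, take three types of users and a special article $c$. Each user likes the other articles independently.

| Share | Likes $c$ | Probability of liking any other article |
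|---|---|---|
| 1/9 | yes | 0 |
| 2/3 | no | 1/4 |
| 2/9 | yes | 3/4 |

Every article is liked by $1/3$ of the users, and every pair by $1/6$. So two votes per user reveal nothing about which article is $c$. Yet a page without $c$ offers nothing to a ninth of the users.

In general, fix nodes $0\le\theta_0<\dots<\theta_D\le1$, with $D\ge1$ and with $\theta_j<1$ for even $j$. Let $e_j=1$ for even $j$ and $e_j=0$ for odd $j$. Define a probability vector by
$$\pi_j\ \propto\ \frac1{(e_j-\theta_j)\prod_{i\ne j}(\theta_i-\theta_j)}.\tag{5}$$
Both $e_j-\theta_j$ and the product have sign $(-1)^j$, so the weights are positive.

In the population $\mu_0$, a user has type $j$ with probability $\pi_j$ and then likes each article independently with probability $\theta_j$. For an article $c$, the population $\mu_c$ is the same except that $x_c=e_j$.

**LEMMA 5.** *For every polynomial $R$ of degree less than $D$,*
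$$\sum_j\pi_j(e_j-\theta_j)R(\theta_j)=0.\tag{6}$$
*Consequently, the votes on any set of at most $D$ articles have the same distribution under $\mu_0$ and $\mu_c$.*

PROOF. By Lagrange interpolation at the $D+1$ nodes, the sum in (6) is a constant multiple of the degree-$D$ coefficient of $R$, which is zero.

The two populations agree on sets that avoid $c$. Now take a pattern of votes on $c$ and $s$ other articles, with $i$ upvotes among the others. Its probabilities under the two populations differ by
$$\pm\sum_j\pi_j(e_j-\theta_j)\,\theta_j^i(1-\theta_j)^{s-i}.\tag{7}$$
By (6), this vanishes for $s<D$. □

**THEOREM 3.** *Let $t\ge1$ and $y\in[0,1]$. For every $t$-vote mechanism, with any number of users, there is a population for which the following holds with probability at least $1-k/n$: some overlooked group of share $\Gamma_t(y)$ has satisfaction exactly $yk$. In particular, if $(t+1)^2\le k$, there is a population on which the mechanism fails JR with probability at least $1-k/n$.*

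PROOF. If $y\ge z_1$, let users like every article independently with probability $y$. The users who like any given omitted article form the required group.

If $y<z_1$, take $D=t$, $\theta_0=y$, and $\theta_j=z_j$ for $1\le j\le t$. Apply (6) to $p(v)=(P(v)-v)/(v(1-v))$, a polynomial of degree $t-1$. This gives
$$1=\sum_j\pi_j\big[1+(e_j-\theta_j)p(\theta_j)\big].$$
For even $j$ the bracket is the polynomial $P(v)/v$ evaluated at $\theta_j$. For odd $j$ it is the polynomial $(1-P(v))/(1-v)$ evaluated at $\theta_j$. By (P2) and (P3) it vanishes for $1\le j\le t$. This includes the case $\theta_t=1$, because that root of $1-P$ is double. For $j=0$ the bracket is $1/\Gamma_t(y)$. Hence $\pi_0=\Gamma_t(y)$.

Run the mechanism on $\mu_0$. Some article $c$ is on the final page with probability at most $k/n$. Even when articles are chosen adaptively, the probability of a user's sequence of answers is that of a pattern on at most $t$ articles. So by Lemma 5 the whole run has the same distribution under $\mu_c$. Under $\mu_c$, whenever $c$ is omitted, the users of type $0$ form an overlooked group of share $\Gamma_t(y)$ and satisfaction $yk$.

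For the last claim take $y=0$ and note that $\Gamma_t(0)\ge1/(t+1)^2$. □

For a page of 25 articles, then, four votes per user cannot guarantee JR, while nine suffice for a proportional page.

The proof also applies to a site that is given all $t$-wise vote statistics exactly. In particular, a rule that diversifies the page using only approval rates and pairwise co-approval rates cannot protect a group of share $1/9$.

**The Number of Users** Above the square-root threshold, a slightly different population can still keep $c$ hidden for a long time. We obtain it by shrinking the nodes toward zero. See Appendix A for the proof.

**THEOREM 4.** *Let $n\ge2k$ and $\sqrt k\le t\le k$. Suppose a $t$-vote mechanism uses at most $T\ge1$ users and, for every population, achieves JR with probability at least $3/4$. Then*
$$T\ge\frac{2^{k/(25t)}}{32t}.$$

Suppose that $n\ge2k$ is polynomial in $k$. Since extra votes can be ignored, Theorems 2 and 4 show that polynomially many users suffice exactly when $t=\Omega(k/\log k)$. This holds both for JR and for proportional pages.

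## 6. CONCLUSIONS AND FUTURE WORK

Which minorities a curation mechanism can protect is determined by the attention of a single user. With $t$ votes per user the critical share is of order $1/t^2$, and neither a longer page nor a larger crowd lowers it. Theorems 1 and 3 locate the entire guarantee to within one article and an arbitrarily small loss in share.

Two small gaps remain. We do not know whether the extra vote in Theorem 2(a) is needed. The number of votes needed for a proportional page lies between about $\sqrt k$ and $\frac\pi2\sqrt k$, and we have not determined the constant. We have also made no effort to reduce the polynomial factors in the number of users, which are large.

Our assumptions about users suggest further questions. The estimates of Lemma 2 can give an upvote negative weight, which a strategic user might exploit. Attention may also be correlated with taste. It would be useful to know how much of the curve survives in either case.

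## APPENDIX

## A. MISSING PROOFS

PROOF OF LEMMA 2. Let $u$ be uniform on $[0,1]$ and, given $u$, let $J\sim\mathrm{Bin}(s,u)$. Then $J$ is uniform on $\{0,\dots,s\}$, and given $J$ the variable $u$ has the Beta$(J+1,s-J+1)$ distribution. The operators $\mathcal Bh=E[h(J)\mid u]$ and $\mathcal B^*R=E[R(u)\mid J]$ are adjoint between the two $L^2$ spaces. They satisfy
$$\mathcal B\big[J(J-1)\cdots(J-i+1)\big]=s(s-1)\cdots(s-i+1)\,u^i,\qquad \mathcal B^*[u^i]=\frac{(J+1)\cdots(J+i)}{(s+2)\cdots(s+i+1)}.$$
So $\mathcal B$ is a bijection between the two spaces of polynomials of degree less than $d$. Let $h=\mathcal B^{-1}R$.

On polynomials in $J$ of degree less than $d$, the operator $\mathcal B^*\mathcal B$ is self-adjoint, and it is triangular with respect to degree. Its eigenvalues are
$$\lambda_i=\prod_{j=1}^i\frac{s+1-j}{s+1+j},\qquad0\le i<d.$$
The smallest is $\lambda_{d-1}$. With $\beta=d/(s+1)\le1$,
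$$\ln\frac1{\lambda_{d-1}}\le(s+1)\int_0^\beta\ln\frac{1+\xi}{1-\xi}\,d\xi=(s+1)\sum_{i\ge1}\frac{\beta^{2i}}{i(2i-1)}\le\frac{d^2}{s+1}\ln4.$$
Therefore $\max h^2\le(s+1)\|h\|_2^2\le(s+1)\|R\|_2^2/\lambda_{d-1}\le(s+1)\,4^{d^2/(s+1)}$. □

PROOF OF THEOREM 4. Let $D$ be the largest even integer not exceeding $k/(25t)$. If $D=0$ the claimed bound is below $1$, so assume $D\ge2$. Put $\rho=D/(4et)$. This is less than $1$ because $t\ge\sqrt k$.

Let $z_0,\dots,z_D$ and $\pi_0,\dots,\pi_D$ be the nodes and weights in the proof of Theorem 3 for $D$ votes and $y=0$. Thus $\pi_0=(D+1)^{-2}$. Build $\mu_0$ and $\mu_c$ from the nodes $\theta_j=\rho z_j$. By (5), the new weights $\pi'_j$ are proportional to $\pi_j(e_j-z_j)/(e_j-\rho z_j)$. This expression equals $\pi_0$ for $j=0$, and is at most $\pi_j/\rho$ for every $j$. Hence
$$\pi'_0\ge\frac\rho{(D+1)^2}\ge\frac1{9eDt}\ge\frac1k.$$
So under $\mu_c$, every page without $c$ fails JR.

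Next we bound the total variation distance $\tau$ between one user's answers under $\mu_0$ and under $\mu_c$. Condition on the past and on the mechanism's randomness. By adding unused questions, we may assume that she votes on exactly $t$ distinct articles.

Outcomes in which she is not asked about $c$ have equal probabilities under the two populations. Any other outcome is determined by the position of $c$ among her questions, her vote on $c$, and the string $\omega\in\{0,1\}^{t-1}$ of her other votes. Put $\sigma_j=\pi'_j(e_j-\theta_j)$. By (7),
$$\tau\le t\sum_\omega\Big|\sum_j\sigma_j\,\theta_j^{|\omega|}(1-\theta_j)^{t-1-|\omega|}\Big|.$$

Expand each term in powers of $\theta_j$. The moment $\sum_j\sigma_j\theta_j^i$ vanishes for $i<D$ by (6), and it is always at most $\rho^i$ in absolute value. Summed over $\omega$, the absolute values of the coefficients of $\theta^i$ give the coefficient of $\theta^i$ in $(1+2\theta)^{t-1}$. Therefore
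$$\tau\le t\sum_{i\ge D}\binom{t-1}i(2\rho)^i\le t\sum_{i\ge D}\Big(\frac{2e\rho t}i\Big)^i\le t\,2^{1-D}\le8t\,2^{-k/(25t)}.$$

Since $n\ge2k$, some article $c$ is omitted with probability at least $1/2$ under $\mu_0$. Coupling the two runs user by user shows that it is omitted with probability at least $1/2-8tT\,2^{-k/(25t)}$ under $\mu_c$. This must be at most $1/4$, which gives the bound. □
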